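# A short proof of the Bernstein–von Mises theorem for the Bayesian exponentially tilted empirical likelihood in M-estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Yiu, Goudie and Tom showed that a posterior built from the exponentially tilted empirical likelihood is asymptotically normal, with the centre and variance of the corresponding M-estimator. We give a short, self-contained proof that does not use the dual representation of the likelihood. The Cauchy–Schwarz inequality supplies an integrable envelope, a comparison with least-squares weights identifies the pointwise limit, and dominated convergence completes the argument. As in the original theorem, the data are independent and identically distributed, the parameter space is compact, and there are as many estimating equations as parameters. We need only the first of its four assumptions, which collects standard identification, first-derivative, second-moment and nonsingularity conditions, and a prior density that is continuous and positive at the true parameter. Under these conditions the convergence in total variation holds almost surely and extends to all posterior moments.

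**Keywords:** Bernstein–von Mises theorem; Dominated convergence; Exponentially tilted empirical likelihood; Least-squares weights; M-estimation.

## 1 Introduction

Suppose that a parameter is defined by an unbiased estimating equation, and that we wish to use prior information about it without modelling the whole distribution of the data. Schennach (2005) proposed multiplying the prior by the exponentially tilted empirical likelihood, the product of the maximum-entropy sample weights that satisfy the equation. The main theorem of Yiu et al. (2020, Theorem 2) states that the resulting posterior approaches a normal distribution centred at the M-estimator, with the sandwich variance. It is the basis of their methods for weighted and doubly robust inference under unequal probability sampling.

There are two obstacles to proving such a theorem. The weights are defined only implicitly, and the posterior involves an integral over the whole parameter space, including regions where the weights are far from uniform or do not exist. The usual response to the first is to represent the weights by a Lagrange multiplier and expand it near the true parameter. The usual response to the second is to divide the parameter space into regions and bound the likelihood separately on each.

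Chib et al. (2018) proved a Bernstein–von Mises theorem assuming moments of order greater than two and a separation condition, which requires the likelihood ratio to be exponentially small away from the true parameter. They also treated overidentified and misspecified models, which we do not. Yiu et al. (2020) showed that a weaker separation property follows from standard M-estimation conditions. For their normal approximation they added three assumptions: existence of the multiplier on a fixed neighbourhood, Lipschitz second derivatives of the estimating function, and an exponential moment condition. Tang & Yang (2022) obtained nonasymptotic results for risk minimization, allowing nonsmooth losses, and Kim et al. (2023) studied a regularized likelihood under a separation condition. The recent theorems of Wang et al. (2026a,b) follow the argument of Chib et al. (2018) and retain both the higher moments and the separation condition.

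In this paper we work directly with the weights, and each obstacle is removed by one deterministic proposition. First, any weights that satisfy the moment constraint must be far from uniform when the sample mean of the estimating function is large, so their product is small. This gives a single bound valid on the whole parameter space. Second, near the M-estimator the maximum-entropy weights are close to the least-squares weights, which are explicit. The theorem then follows by dominated convergence, under the standard M-estimation conditions of Assumption 1 below and without the three added assumptions. The only probabilistic input is the strong law of large numbers, in its ordinary and uniform forms.

The ingredients have precedents. The least-squares weights are those of the Euclidean likelihood (Owen, 2001), and their first-order equivalence to entropy weights is familiar in survey calibration (Deville & Särndal, 1992). Quadratic limits for likelihoods of this type are classical (Owen, 1990; Baggerly, 1998; Schennach, 2007), and Duchi et al. (2021) obtained related expansions by comparing smooth divergences with the quadratic one. Our use of convexity to show that two optimizers are close is in the spirit of Hjort & Pollard (1993). The inequality behind our envelope is a weak form of the standard lower bound for a self-concordant function (Nesterov, 2004, §4.1), and resembles the device used by Owen (1990) to bound the multiplier. Dominated convergence is an established route to posterior normality; see, for example, Miller (2021). Our contribution is the global envelope for the likelihood, and the short proof obtained by combining it with these ideas.

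## 2 Proposal

### 2.1 Exponentially tilted empirical likelihood

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|v\|_\infty=\max_i|v_i|$. Proofs are given in the Appendix.

Let $x=(x_1,\ldots,x_n)$ be a list of points in $\mathbb R^m$ with mean $\bar x$. Consider maximizing the entropy $-\sum_i p_i\log p_i$ subject to

$$
\sum_{i=1}^n p_i=1,\qquad \sum_{i=1}^n p_ix_i=0,\qquad p_i\geqslant0\quad(i=1,\ldots,n). \tag{1}
$$

If (1) has a solution, compactness and strict concavity give a unique maximizer, at which we set $L(x)=\prod_i np_i$. Otherwise we set $L(x)=0$. We need only two facts about $L$.

**Proposition 1.** *If $K>0$ and $n^{-1}\sum_i\|x_i\|^2\leqslant K^2$, then*

$$
L(x)\leqslant 2\exp\{-n^{1/2}\|\bar x\|/(2K)\}.
$$

**Proposition 2.** *Let the points $x_1,\ldots,x_n$ depend on $n$ in such a way that*

$$
n^{1/2}\bar x\to b,\qquad n^{-1}\sum_{i=1}^n x_ix_i^{\mathrm T}\to\Omega,\qquad n^{-1/2}\max_{i\leqslant n}\|x_i\|\to0, \tag{2}
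$$

*where $b\in\mathbb R^m$ and $\Omega$ is positive definite. Then $L(x)\to\exp(-b^{\mathrm T}\Omega^{-1}b/2)$.*

Now let $D,D_1,D_2,\ldots$ be independent and identically distributed. Let $g(d,\theta)$ be a measurable estimating function with values in $\mathbb R^m$, where $\theta\in\Theta\subset\mathbb R^m$. Write

$$
\mu(\theta)=E\{g(D,\theta)\},\qquad \bar g_n(\theta)=n^{-1}\sum_{i=1}^n g(D_i,\theta).
$$

The exponentially tilted empirical likelihood is $L_n(\theta)=L\{g(D_1,\theta),\ldots,g(D_n,\theta)\}$.

**Assumption 1.**

- (i) The set $\Theta$ is compact, and $\mu$ has exactly one zero $\theta_0$, an interior point of $\Theta$.
- (ii) The estimator $\hat\theta_n\in\Theta$ almost surely satisfies $\bar g_n(\hat\theta_n)=0$ for all large $n$.
- (iii) The matrix $\Omega_0=\operatorname{var}\{g(D,\theta_0)\}$ is nonsingular.
- (iv) The envelope $F(d)=\sup_{\theta\in\Theta}\|g(d,\theta)\|$ satisfies $E\{F(D)^2\}<\infty$.
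- (v) Almost surely, $g(D,\cdot)$ is continuous on $\Theta$.
- (vi) On some neighbourhood $\Theta'$ of $\theta_0$, the function $g(D,\cdot)$ is almost surely continuously differentiable, and $E\{\sup_{\theta\in\Theta'}\|\partial_\theta g(D,\theta)\|\}<\infty$.
- (vii) The matrix $G_0=E\{\partial_\theta g(D,\theta_0)\}$ is nonsingular.

This is Assumption 1 of Yiu et al. (2020), except that part (ii) is weaker: they require a unique root for every $n$. Let $\Sigma_0=(G_0^{\mathrm T}\Omega_0^{-1}G_0)^{-1}$. Applying the two propositions with $x_i=g(D_i,\theta)$ gives an envelope and a pointwise limit.

**Theorem 1.** *Under Assumption 1 there is a nonrandom $c>0$ such that, almost surely, $\hat\theta_n\to\theta_0$ and the following hold.*

*(a) For all large $n$,*

$$
L_n(\theta)\leqslant2\exp(-cn^{1/2}\|\theta-\hat\theta_n\|)\quad\text{for every }\theta\in\Theta.
$$

*(b) For every $h\in\mathbb R^m$,*

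$$
L_n(\hat\theta_n+n^{-1/2}h)\to\exp(-h^{\mathrm T}\Sigma_0^{-1}h/2).
$$

At a root of $\bar g_n$ the uniform weights satisfy (1), so $L_n(\hat\theta_n)=1$. Part (a) therefore contains the separation property in Theorem 1 of Yiu et al. (2020), who obtained the rate $n^{1/2}$ in the exponent outside a fixed ball around $\hat\theta_n$. The difference is that (a) remains informative down to distances of order $n^{-1/2}$. For this reason no uniformity in $h$ is needed in (b).

### 2.2 Bayesian exponentially tilted empirical likelihood

Given a prior probability density $p(\theta)$ with respect to Lebesgue measure, the posterior density is

$$
p(\theta\mid D_1,\ldots,D_n)=\frac{L_n(\theta)p(\theta)}{\int_\Theta L_n(t)p(t)\,\mathrm dt}
$$

on $\Theta$, and zero elsewhere. Let $\varphi_n$ denote the density of $N(\hat\theta_n,n^{-1}\Sigma_0)$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the prior density is continuous and positive at $\theta_0$. Then, almost surely, the posterior is well defined for all large $n$ and, for every $k\geqslant0$,*

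$$
\int_{\mathbb R^m}\bigl(1+n^{1/2}\|\theta-\hat\theta_n\|\bigr)^k\,\bigl|p(\theta\mid D_1,\ldots,D_n)-\varphi_n(\theta)\bigr|\,\mathrm d\theta\to0. \tag{3}
$$

The case $k=0$ gives Theorem 2 of Yiu et al. (2020), with almost sure convergence in place of convergence in probability and without their Assumptions 2–4. The case $k=2$ yields the following extension of their Theorem 3.

**Corollary 1.** *Let $\theta_n^*$ and $\Sigma_n^*$ be the posterior mean and variance. Under the conditions of Theorem 2, $n^{1/2}(\theta_n^*-\hat\theta_n)\to0$ and $n\Sigma_n^*\to\Sigma_0$ almost surely, and $n^{1/2}(\theta_n^*-\theta_0)\to N(0,\Sigma_0)$ in distribution.*

### 2.3 Design setting

The weaker assumptions already matter for a population mean. Let $Y$ be an outcome with $0<\operatorname{var}(Y)<\infty$, and let $R$ be a selection indicator that is independent of $Y$ given design variables $W$. Suppose that $\pi=\operatorname{pr}(R=1\mid W)\geqslant\pi_{\min}>0$. Take

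$$
g(D,\theta)=R(Y-\theta)/\pi,
$$

and let $\Theta$ be a compact interval with $\theta_0=E(Y)$ in its interior.

Then $\mu(\theta)=\theta_0-\theta$, $G_0=-1$ and $\Omega_0=E\{(Y-\theta_0)^2/\pi\}>0$. The envelope is square integrable and the derivative is bounded. The root of $\bar g_n$ is the Hájek estimator, which by the strong law almost surely exists and lies in $\Theta$ for all large $n$. Hence Assumption 1 holds.

In contrast, Assumption 4 of Yiu et al. (2020) requires $\exp\{\lambda g(D,\theta_0)\}g(D,\theta_0)$ to be integrable for $\lambda$ near zero. For $\lambda>0$, its expected absolute value is at least

$$
\pi_{\min}E\bigl[\exp\{\lambda(Y-\theta_0)\}\,1(Y\geqslant\theta_0+1)\bigr],
$$

which is infinite for a lognormal outcome. Theorem 2 covers such outcomes.

### 2.4 Observational setting

When the selection probabilities are unknown, Yiu et al. (2020, §2.4) stack the estimating functions of two working models with a doubly robust estimating function for a target $\gamma$. Thus $\gamma$ is a subvector of $\theta$. Let $\hat\gamma_n$ be the corresponding subvector of $\hat\theta_n$. Its asymptotic variance $V_0$ is the corresponding diagonal block of $\Sigma_0$.

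**Corollary 2.** *Under the conditions of Theorem 2, the total variation distance between the marginal posterior of $\gamma$ and $N(\hat\gamma_n,n^{-1}V_0)$ tends to zero almost surely.*

With $V_0$ understood in this way, this gives Theorem 4 of Yiu et al. (2020), again without their Assumptions 2–4.

## 3 Discussion

The argument is short because it never studies how the weights vary with $\theta$. Both propositions concern a list of points at one parameter value, so there is no implicit function to construct or differentiate, and no exponential of the estimating function to integrate. Feasibility near the estimator need not be assumed, since the least-squares weights provide a feasible point. The maximum-entropy property is used just once, in (A4) below. In particular, Proposition 1 holds for any weights satisfying (1), including those of the ordinary empirical likelihood.

The detailed proofs of Chib et al. (2018) and Yiu et al. (2020) are in supplements that we have not consulted. Our comparison with them rests on the assumptions and intermediate results in their main texts.

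Theorem 2 gives no rate of convergence, and does not cover overidentified models, nondifferentiable estimating functions or noncompact parameter spaces. Propositions 1 and 2 make no reference to the parameter, so they may be useful in those settings too.

## Appendix

### A.1 Proof of Proposition 1

In terms of the deviations $v_i=np_i-1$, the constraints (1) say that $v_i\geqslant-1$ and

$$
\sum_i v_i=0,\qquad \sum_i v_ix_i=-n\bar x. \tag{A1}
$$

Let $v$ correspond to the entropy maximizer. We may suppose that $L(x)>0$, so that $v$ exists and every $v_i>-1$. Since $\sum_iv_i=0$,

$$
-\log L(x)=\sum_i\{v_i-\log(1+v_i)\}=\sum_i v_i^2\int_0^1\frac{s}{1+sv_i}\,\mathrm ds. \tag{A2}
$$

Each denominator lies in $(0,1+\|v\|]$, so

$$
-\log L(x)\geqslant\frac{\|v\|^2}{2(1+\|v\|)}\geqslant\frac{\|v\|-1}{2}.
$$

By (A1) and the Cauchy–Schwarz inequality, $n\|\bar x\|\leqslant\sum_i|v_i|\,\|x_i\|\leqslant n^{1/2}K\|v\|$. Thus $\|v\|\geqslant n^{1/2}\|\bar x\|/K$, and the result follows because $e^{1/2}<2$. ∎

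### A.2 Proof of Proposition 2

By (2), $S=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^{\mathrm T}\to\Omega$. For large $n$ we may therefore define the least-squares deviations

$$
u_i=-(x_i-\bar x)^{\mathrm T}S^{-1}\bar x.
$$

Substitution shows that $u$ satisfies (A1), and (2) gives

$$
\|u\|^2=n\bar x^{\mathrm T}S^{-1}\bar x\to b^{\mathrm T}\Omega^{-1}b,\qquad
\|u\|_\infty\leqslant2\|S^{-1}\bar x\|\max_i\|x_i\|\to0. \tag{A3}
$$

Take $n$ so large that $\|u\|_\infty\leqslant1/2$. The weights $(1+u_i)/n$ then satisfy (1), so the entropy maximizer exists. Let $v$ be its vector of deviations and put $z=v-u$. By (A1), $\sum_iz_i=0$ and $\sum_iz_ix_i=0$. As $u_i$ is an affine function of $x_i$, we also have $\sum_iz_iu_i=0$.

We show that $\|z\|\to0$. Let $\psi(t)=(1+t)\log(1+t)$, extended continuously to $t=-1$. The entropy of the weights $(1+v_i)/n$ is $\log n-n^{-1}\sum_i\psi(v_i)$, and likewise for $u$. For $t$ strictly between $u_i$ and $v_i$ we have $\psi''(t)=1/(1+t)\geqslant1/(2+\|z\|)$. The optimality of $v$ and Taylor's theorem at $u_i$, which remains valid when $v_i=-1$, give

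$$
0\geqslant\sum_i\{\psi(v_i)-\psi(u_i)\}\geqslant\sum_iz_i\{1+\log(1+u_i)\}+\frac{\|z\|^2}{4+2\|z\|}. \tag{A4}
$$

Now use $\sum_iz_i=\sum_iz_iu_i=0$, together with $0\leqslant t-\log(1+t)\leqslant t^2$ for $|t|\leqslant1/2$, to obtain

$$
\frac{\|z\|^2}{4+2\|z\|}\leqslant\sum_iz_i\{u_i-\log(1+u_i)\}\leqslant\sum_i|z_i|u_i^2\leqslant\|z\|\,\|u\|\,\|u\|_\infty.
$$

By (A3), $\|z\|/(4+2\|z\|)\to0$, and so $\|z\|\to0$.

It follows from (A3) that $\|v\|^2\to b^{\mathrm T}\Omega^{-1}b$ and $\|v\|_\infty\to0$. Hence $L(x)>0$ for large $n$, and the integrals in (A2) tend to $1/2$ uniformly in $i$. Therefore $-\log L(x)\to b^{\mathrm T}\Omega^{-1}b/2$. ∎

### A.3 Proof of Theorem 1

We use the uniform strong law of large numbers (Jennrich, 1969, Theorem 2; van der Vaart, 1998, Example 19.8):

> Let $T\subset\mathbb R^m$ be compact. Let $f(d,\theta)$ be measurable in $d$ and, for almost every $d$, continuous in $\theta\in T$, with $E\{\sup_{\theta\in T}\|f(D,\theta)\|\}<\infty$. Then $E\{f(D,\theta)\}$ is continuous on $T$ and, almost surely, $n^{-1}\sum_if(D_i,\theta)$ converges to it uniformly on $T$.

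*Preliminaries.* Let $K^2=E\{F(D)^2\}+1$, and let $\sigma>0$ be the smallest singular value of $G_0$. Choose a closed ball $B$ centred at $\theta_0$, in the interior of $\Theta\cap\Theta'$, on which $\|E\{\partial_\theta g(D,\theta)\}-G_0\|\leqslant\sigma/4$. Since $\mu$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, there is a $\kappa>0$ such that $\|\mu\|\geqslant2\kappa$ on $\Theta\setminus B$. These choices are nonrandom.

The uniform law applies to $g$ and $gg^{\mathrm T}$ on $\Theta$, and to $\partial_\theta g$ on $B$. Fix a data sequence for which these three averages converge uniformly, $n^{-1}\sum_iF(D_i)^2\to E\{F(D)^2\}$, and $\bar g_n(\hat\theta_n)=0$ for large $n$. Almost every sequence has these properties, and the rest of the proof is deterministic.

Uniform convergence gives $\mu(\hat\theta_n)\to0$. Every limit point of $\hat\theta_n$ is therefore a zero of $\mu$, and so $\hat\theta_n\to\theta_0$. For large $n$ and all $\theta\in B$,

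$$
\bar g_n(\theta)=J_n(\theta)(\theta-\hat\theta_n),\qquad
J_n(\theta)=\int_0^1\partial_\theta\bar g_n\{\hat\theta_n+s(\theta-\hat\theta_n)\}\,\mathrm ds. \tag{A5}
$$

By uniform convergence of $\partial_\theta\bar g_n$ to its continuous limit, $\|J_n-G_0\|\leqslant\sigma/2$ on $B$ for large $n$, and $J_n(\theta_n)\to G_0$ whenever $\theta_n\to\theta_0$.

*Part (a).* Let $n$ be large. On $B$, (A5) gives $\|\bar g_n(\theta)\|\geqslant(\sigma/2)\|\theta-\hat\theta_n\|$. On $\Theta\setminus B$, uniform convergence gives $\|\bar g_n(\theta)\|\geqslant\kappa$. Thus

$$
\|\bar g_n(\theta)\|\geqslant a\|\theta-\hat\theta_n\|\quad(\theta\in\Theta),\qquad a=\min\{\sigma/2,\ \kappa/\operatorname{diam}(\Theta)\}.
$$

Also $n^{-1}\sum_i\|g(D_i,\theta)\|^2\leqslant n^{-1}\sum_iF(D_i)^2\leqslant K^2$ for every $\theta$. Proposition 1 gives (a) with $c=a/(2K)$.

*Part (b).* Fix $h$, and put $\theta_n=\hat\theta_n+n^{-1/2}h$. Then $\theta_n\to\theta_0$, so $x_i=g(D_i,\theta_n)$ is defined for large $n$. We check the three conditions in (2). By (A5), $n^{1/2}\bar x=J_n(\theta_n)h\to G_0h$. Uniform convergence for $gg^{\mathrm T}$ and $\mu(\theta_0)=0$ give $n^{-1}\sum_ix_ix_i^{\mathrm T}\to\Omega_0$. Finally, convergence of $n^{-1}\sum_iF(D_i)^2$ implies $F(D_n)^2/n\to0$, and hence $\max_{i\leqslant n}F(D_i)^2/n\to0$. Proposition 2 with $b=G_0h$ gives (b). ∎

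### A.4 Proof of Theorem 2

Fix a data sequence for which the conclusions of Theorem 1 hold, and set $L_n$ and $p$ to zero outside $\Theta$. Define $w(h)=(1+\|h\|)^k$ and

$$
q_n(h)=L_n(\hat\theta_n+n^{-1/2}h)\,p(\hat\theta_n+n^{-1/2}h),\qquad
q(h)=p(\theta_0)\exp(-h^{\mathrm T}\Sigma_0^{-1}h/2).
$$

By Theorem 1(b) and continuity of $p$ at $\theta_0$, we have $q_n\to q$ pointwise. If $p$ is bounded, as it is when it is continuous on $\Theta$, then Theorem 1(a) gives $q_n(h)\leqslant2(\sup p)e^{-c\|h\|}$ for large $n$. By dominated convergence,

$$
\int w\,|q_n-q|\,\mathrm dh\to0. \tag{A6}
$$

If $p$ is unbounded, choose $\delta>0$ so that $p$ is bounded within distance $2\delta$ of $\theta_0$. The same argument applies to $q_n(h)1(\|h\|\leqslant\delta n^{1/2})$. Since $\int p\leqslant1$, the remaining part satisfies

$$
\int_{\|h\|>\delta n^{1/2}}w\,q_n\,\mathrm dh\leqslant2n^{m/2}\sup_{r>\delta n^{1/2}}(1+r)^ke^{-cr}\to0,
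$$

so (A6) holds in this case too.

As $w\geqslant1$, (A6) implies $C_n=\int q_n\to C=\int q\in(0,\infty)$. The posterior is therefore well defined for large $n$, and

$$
\int w\left|\frac{q_n}{C_n}-\frac qC\right|\mathrm dh\leqslant\frac1{C_n}\int w\,|q_n-q|\,\mathrm dh+\left|\frac1{C_n}-\frac1C\right|\int w\,q\,\mathrm dh\to0.
$$

Here $q_n/C_n$ is the posterior density of $h=n^{1/2}(\theta-\hat\theta_n)$, and $q/C$ is the density of $N(0,\Sigma_0)$. Changing variables from $h$ to $\theta$ gives (3). ∎

### A.5 Proofs of Corollaries 1 and 2

By (3) with $k=2$, the first and second posterior moments of $n^{1/2}(\theta-\hat\theta_n)$ converge almost surely to $0$ and $\Sigma_0$. This proves the two almost sure limits in Corollary 1. Setting $\theta=\theta_0$ in (A5) gives, for large $n$,

$$
n^{1/2}(\hat\theta_n-\theta_0)=-J_n(\theta_0)^{-1}n^{1/2}\bar g_n(\theta_0),
$$

where $J_n(\theta_0)\to G_0$ almost surely. By the central limit theorem and Slutsky's lemma, this converges in distribution to $N(0,\Sigma_0)$, and hence so does $n^{1/2}(\theta_n^*-\theta_0)$.

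Corollary 2 follows from (3) with $k=0$, because marginalization cannot increase total variation distance. ∎
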